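\documentclass{article}

\usepackage[left=4cm,right=4cm]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{thr}{Theorem}[section]
\newtheorem{prop}[thr]{Proposition}
\newtheorem{lem}[thr]{Lemma}
\newtheorem{cor}[thr]{Corollary}
\newtheorem*{assA}{Assumption (A)}
\theoremstyle{remark}
\newtheorem{rmk}[thr]{Remark}
\theoremstyle{definition}
\newtheorem{df}[thr]{Definition}
\newtheorem{exe}[thr]{Example}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A short proof of a reverse inequality\\ in optimal mass transportation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For repulsive transport problems with $N$ equal marginals, the supremal cost can be estimated by the integral cost and the concentration of the marginal. This was shown by De Pascale and Pinheiro. That their estimate is nontrivial rests on a theorem which Colombo, Di Marino and Stra proved by duality. In this paper we obtain the estimate by integrating one pointwise inequality, and its nontriviality by an induction and a telescoping sum, with no duality. The constant improves by a factor $N(N-1)$ and becomes optimal.
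\end{abstract}

\section{Description of the problem and of the proof}

Let $(X,d)$ be a Polish space, $\rho\in\cP(X)$ and $N\ge2$. A transport plan is an element of
\[
\Pi(\rho):=\{\lambda\in\cP(X^N)\ :\ \pi^i_\sharp\lambda=\rho,\ 1\le i\le N\}.
\]
A decreasing function $h$ defines the repulsive cost
\[
c(x_1,\dots,x_N):=\sum_{1\le i<j\le N}h(d(x_i,x_j)),
\]
and one may minimize either its mean or its essential supremum:
\[
\cC(\rho):=\inf_{\lambda\in\Pi(\rho)}\int c\dd\lambda,
\qquad
\cC_\infty(\rho):=\inf_{\lambda\in\Pi(\rho)}\lambda\text{-}\operatorname{ess\,sup}c .
\]
Clearly $\cC(\rho)\le\cC_\infty(\rho)$. Estimates in the opposite direction go back to \cite{BJR} for Wasserstein distances and to \cite{JR} for general attractive costs. For repulsive costs, De Pascale and Pinheiro \cite[Theorem 2.3]{DP} proved, under Assumption (A) below, that
\begin{equation}\label{eq:DP}
\cC(\rho)\ge h(2\alpha)\,\frac{N\kappa_\rho(\alpha)-1}{N(N-1)},
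\qquad
\alpha=h^{-1}\left(\frac{\cC_\infty(\rho)}{N(N-1)}\right),
\end{equation}
where $\kappa_\rho(\alpha)$ is the supremum of the masses of closed balls of radius $\alpha$. They also showed \cite[Corollary 2.16]{DP} that
\begin{equation}\label{eq:pos}
N\kappa_\rho(\alpha)-1>0 .
\end{equation}
Although \eqref{eq:pos} is not needed to prove \eqref{eq:DP}, it is what makes \eqref{eq:DP} a reverse inequality. We therefore prove both.

\subsection{The known arguments}

In \cite{DP}, inequality \eqref{eq:DP} comes from a lower bound for the mass that a plan gives to a neighbourhood of the diagonals. That bound is found by decomposing $X^N$ and estimating two sums separately. We skip this step and bound the cost directly: $K$ points in a ball form at least $K-1$ pairs, and the mean of $K$ is fixed by the marginals. This is the computation behind the second Bonferroni inequality. For $N=2$ it amounts to the Fr\'echet bound used in \cite[Section 3]{DP}.

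The deeper statement is \eqref{eq:pos}. In \cite{DP} it is deduced from a theorem of Colombo, Di Marino and Stra \cite[Theorem 4.1]{CDS}: if all balls of radius $r$ have mass at most $1/N$, then some plan keeps the $N$ points at mutual distance at least $r$. As recalled in \cite{DP}, the proof of that theorem goes through Kantorovich duality for bounded costs. For $N=2$ there is also a proof by cyclical monotonicity \cite[Theorem 3.4]{DP}. The finite counterpart is the fractional Hajnal--Szemer\'edi theorem. Its usual short proof is again by duality, followed by a greedy choice of points along the dual variable (see \cite[Section 1.4]{DHLP}, where it is traced to \cite{KM}).

We construct the plan instead. We fix one point, place the other $N-1$ by induction, and average over the first point so that the errors in the marginals telescope. No potential and no optimal plan appears. Beyond basic measure theory, we use only Prokhorov's theorem and the law of large numbers, both in the routine Lemma \ref{lem:mix}.

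Two ideas in this construction are borrowed. Fixing a point in order to lower $N$ is familiar for fractional matchings in hypergraphs, where the reduction is justified by linear programming duality (see \cite[Proposition 1.1]{AFHRRS} and, with weights, \cite{LS}). The telescoping average is that of Krylov and Bogolyubov \cite{KB}. What appears to be new is the iteration \eqref{eq:iteration}, which joins the two and makes duality unnecessary.

\section{Main theorem}

From now on $h:[0,\infty)\to(0,\infty]$ is continuous and strictly decreasing, hence finite on $(0,\infty)$. Open and closed balls are written $B(x,r)$ and $\overline B(x,r)$.

\begin{df}
The concentration function of $\rho$ is
\[
\kappa_\rho(r):=\sup_{z\in X}\rho(\overline B(z,r)),\qquad r\in[0,\infty].
\]
In particular $\kappa_\rho(0)=\sup_z\rho(\{z\})$ and $\kappa_\rho(\infty)=1$.
\end{df}

\begin{assA}
Either $h(0)<\infty$ or $\kappa_\rho(0)<1/N$.
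\end{assA}

We set $h(\infty):=\inf h$, and $h^{-1}(t):=\infty$ for $t\le\inf h$. Since $\cC_\infty(\rho)\le\binom N2h(0)$, the radius $\alpha\in[0,\infty]$ in \eqref{eq:DP} is then always defined, and it can vanish only if $h(0)=\cC_\infty(\rho)=\infty$.

\begin{thr}\label{thr:main}
Assume \textup{(A)} and let $\alpha=h^{-1}\left(\frac{\cC_\infty(\rho)}{N(N-1)}\right)$. Then
\begin{equation}\label{eq:main}
\cC(\rho)\ge h(2\alpha)\,\big[N\kappa_\rho(\alpha)-1\big].
\end{equation}
Moreover $\alpha>0$ and $N\kappa_\rho(\alpha)-1>0$.
\end{thr}

\begin{rmk}
The right-hand side of \eqref{eq:main} is $N(N-1)$ times that of \eqref{eq:DP}. For $N=2$ one recovers the sharper bound proved separately in \cite[Theorem 3.6]{DP}.
\end{rmk}

The inequality in fact holds at every radius.

\begin{prop}\label{prop:count}
For every $r\in(0,\infty]$ we have $\cC(\rho)\ge h(2r)\,[N\kappa_\rho(r)-1]$.
\end{prop}

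\begin{proof}
Fix $z\in X$ and let $K(x)$ be the number of coordinates of $x\in X^N$ lying in $\overline B(z,r)$. Any two of these are at distance at most $2r$, so
\[
c\ \ge\ h(2r)\binom K2\ \ge\ h(2r)\,(K-1).
\]
For every $\lambda\in\Pi(\rho)$ we have $\int K\dd\lambda=N\rho(\overline B(z,r))$. Integrate, then take the infimum over $\lambda$ and the supremum over $z$.
\end{proof}

The choice $r=\alpha$ already proves \cite[Theorem 2.3]{DP} as stated there, because \eqref{eq:DP} is trivial when its numerator is negative, as it would be by (A) for $\alpha=0$. The remaining tools serve only the last sentence of Theorem \ref{thr:main}.

\begin{rmk}
Integrating $K-1\le(N-1)\chi_{\{K\ge2\}}$ instead gives, for every $\lambda\in\Pi(\rho)$,
\[
\lambda\Big(\min_{i\ne j}d(x_i,x_j)\le2r\Big)\ge\frac{N\kappa_\rho(r)-1}{N-1}.
\]
This is the constant expected in \cite[Remark 2.12]{DP}. To have ``$<2r$'' on the left, one should define $\kappa_\rho$ with open balls.
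\end{rmk}

We turn to the construction of separated plans. It is convenient to prescribe only the sum of the marginals.

\begin{df}
Fix $r\in(0,\infty)$. We call $\lambda\in\cP(X^n)$ \emph{separated} if it is concentrated on the closed set $\{x:\ d(x_i,x_j)\ge r\text{ for all }i\ne j\}$, and we put
\[
\cM_n:=\Big\{\sum_{i=1}^n\pi^i_\sharp\lambda\ :\ \lambda\in\cP(X^n)\text{ separated}\Big\}.
\]
\end{df}

\begin{lem}\label{lem:mix}
The set $\cM_n$ is convex and narrowly closed. Consequently, $\int\tau_x\dd\mu(x)\in\cM_n$ for every Borel family $(\tau_x)_{x\in X}$ in $\cM_n$ and every $\mu\in\cP(X)$.
\end{lem}

\begin{proof}
Convexity is clear. Let $\lambda_k$ be separated with $\sum_i\pi^i_\sharp\lambda_k\to\tau$ narrowly. By Prokhorov's theorem these sums are tight. Hence $(\lambda_k)$ is tight and has a limit point $\lambda$, which is separated and satisfies $\sum_i\pi^i_\sharp\lambda=\tau$.

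Now let $\xi_1,\xi_2,\dots$ be independent with law $\mu$. Narrow convergence can be tested on countably many functions \cite[Section 5.1]{AGS}. So, by the strong law of large numbers, the measures $\frac1k(\tau_{\xi_1}+\dots+\tau_{\xi_k})\in\cM_n$ converge to $\int\tau_x\dd\mu(x)$ almost surely.
\end{proof}

\begin{prop}\label{prop:sep}
Let $n\ge1$ be an integer and let $\sigma$ be a positive Borel measure on $X$ with $\sigma(X)=n$ and $\sigma(B(x,r))\le1$ for all $x\in X$. Then $\sigma\in\cM_n$.
\end{prop}

\begin{proof}
We argue by induction on $n$. For $n=1$ take $\lambda=\sigma$. Let $n\ge2$ and $x\in X$. The set $F_x:=X\setminus B(x,r)$ has $\sigma(F_x)\ge n-1$, so
\[
\sigma_x:=\frac{n-1}{\sigma(F_x)}\,\sigma|_{F_x}
\qquad\text{satisfies}\qquad
\sigma_x\le\sigma,\quad\sigma_x(X)=n-1 .
\]
By the induction hypothesis, $\sigma_x$ is the sum of the marginals of a separated $\lambda_x\in\cP(X^{n-1})$. These marginals vanish on $B(x,r)$. Thus $\delta_x\otimes\lambda_x$ is separated too, and
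\begin{equation}\label{eq:onepoint}
\delta_x+\sigma_x\in\cM_n\qquad\text{for every }x\in X .
\end{equation}

The unused mass $\sigma-\sigma_x$ is a probability measure, and it is Borel in $x$ by Fubini's theorem. Starting from any $\mu_0\in\cP(X)$, we can therefore define probability measures
\begin{equation}\label{eq:iteration}
\mu_{k+1}:=\int(\sigma-\sigma_x)\dd\mu_k(x).
\end{equation}
By Lemma \ref{lem:mix}, integrating \eqref{eq:onepoint} against $\mu_k$ gives $\sigma+\mu_k-\mu_{k+1}\in\cM_n$. Averaging over $k=0,\dots,\ell-1$, we get
\[
\sigma+\frac{\mu_0-\mu_\ell}{\ell}\in\cM_n .
\]
Since $\cM_n$ is closed, letting $\ell\to\infty$ gives $\sigma\in\cM_n$.
\end{proof}

\begin{rmk}
In words, each configuration starts from a point drawn from the mass that the previous one left unused. Only the explicit measures $\sigma_x$ are integrated, so no measurable choice of $\lambda_x$ is required.
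\end{rmk}

The theorem of Colombo, Di Marino and Stra follows at once.

\begin{cor}\label{cor:sep}
If $r\in(0,\infty)$ and $\kappa_\rho(r)\le1/N$, then $\Pi(\rho)$ contains a separated plan. In particular $\cC_\infty(\rho)\le\binom N2h(r)$.
\end{cor}

\begin{proof}
Proposition \ref{prop:sep} gives a separated $\lambda\in\cP(X^N)$ whose marginals add up to $N\rho$. Its average over all permutations of the coordinates is separated and belongs to $\Pi(\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thr:main}]
Suppose that $\alpha=0$, so that $h(0)=\cC_\infty(\rho)=\infty$. By Corollary \ref{cor:sep}, for every $k\ge1$ there is a closed ball $B_k$ of radius $1/k$ with $\rho(B_k)>1/N$. Since $\rho(\limsup_kB_k)\ge1/N$, some point $z$ lies in infinitely many $B_k$. For these $k$ we have $B_k\subset\overline B(z,2/k)$. Hence $\rho(\{z\})\ge1/N$, which contradicts (A).

So $\alpha>0$, and \eqref{eq:main} is Proposition \ref{prop:count} with $r=\alpha$. If $\alpha=\infty$, then $\kappa_\rho(\alpha)=1>1/N$. Otherwise
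\[
\cC_\infty(\rho)=N(N-1)\,h(\alpha)>\binom N2h(\alpha),
\]
and Corollary \ref{cor:sep} forces $\kappa_\rho(\alpha)>1/N$.
\end{proof}

\section{The case of the Coulomb cost}

For $h(t)=1/t$, inequality \eqref{eq:main} reads
\begin{equation}\label{eq:coulomb}
\cC(\rho)\ge\frac{\cC_\infty(\rho)}{2N(N-1)}\left[N\kappa_\rho\left(\frac{N(N-1)}{\cC_\infty(\rho)}\right)-1\right].
\end{equation}
The next example shows, for every $N\ge2$, that the right-hand side cannot be multiplied by a constant larger than $1$.

\begin{exe}
Let $X=\R$, $s=\frac1{N(N-1)}$, $b\in(1,2)$ and $\eta\in(0,\frac12)$. For $L$ large, let $u_j$ be the uniform probability on $[jL,jL+1]$, and define $\rho$ by
\[
N\rho=(1-\eta)(\delta_0+\delta_b)+2\eta\,\delta_s+u_1+\dots+u_{N-2}.
\]
Then (A) holds, and the symmetrization of
\[
\big[\eta\,\delta_{(0,s)}+\eta\,\delta_{(s,b)}+(1-2\eta)\,\delta_{(0,b)}\big]\otimes u_1\otimes\dots\otimes u_{N-2}
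\]
belongs to $\Pi(\rho)$. Since $b-s>s$, this plan gives
\[
\cC(\rho)\le\frac1b+\frac{2\eta}s+O(1/L),\qquad\cC_\infty(\rho)\le\frac1s+O(1/L).
\]
Under any plan, the number of coordinates in $\{0,s\}$ has mean $1+\eta$, so it is at least $2$ with positive probability. Hence $\cC_\infty(\rho)\ge1/s$. It follows that $\alpha=1/(s\,\cC_\infty(\rho))\le1$ and that $\alpha\to1$ as $L\to\infty$.

For large $L$ we thus have $2\alpha\ge b$. Then $N\kappa_\rho(\alpha)\ge2$, and the right-hand side of \eqref{eq:coulomb} is at least $\frac1{2\alpha}\ge\frac12$. On the other hand, the upper bound for $\cC(\rho)$ tends to $\frac12$ as $L\to\infty$, $\eta\to0$ and $b\to2$, in this order.
\end{exe}

\end{document}
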